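# Short Proofs for Lipschitz Robustness of Timed I/O Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed I/O system is $K$-robust if the distance between two outputs never exceeds $K$ times the distance between the corresponding inputs. Henzinger, Otop and Samanta stated two PSPACE-completeness theorems for this property. One concerns timed transducers, with distances computed by weighted timed automata, the automaton for outputs being functional. The other concerns asynchronous sequential circuits with timed Manhattan distances. We give elementary proofs of both. For transducers, a short rounding argument replaces the optimal-reachability theorem for weighted timed automata. For circuits, the triangle inequality removes weighted automata altogether. We make explicit two assumptions that the original proofs also need. Circuit delays are written in unary. Transducer inputs at finite distance have outputs at finite distance, an assumption we remove when the automaton for outputs is deterministic. We show that neither assumption can be dropped in general.

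## 1 Introduction

A real-time system receives its input through imperfect sensors, so both the values and the timing of the input may be wrong. One would like small input errors to cause only small output errors. Henzinger, Otop and Samanta [8] expressed this requirement as a Lipschitz condition, called $K$-robustness, and studied it for timed transducers and asynchronous sequential circuits (ASCs). Checking the condition means searching for a violation in dense time. Two examples show how we make this search discrete.

*Example 1.* For transducers, a violation is a run of negative value in a weighted timed automaton. Suppose that a switch is allowed at times $0<t<1$ and gives the value $1-2t$. No integer time is allowed. However, the relaxed guard $0\le t\le1$ admits $t=1$, with value $-1$. A small step from $t=1$ towards *any* allowed time gives a real run of negative value. Relaxation can mislead: if an earlier switch had to occur after time $1$, the relaxed guards would still be satisfiable, but there would be no run. We show that it misleads only when the sequence of switches has no run at all.

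*Example 2.* Consider the circuit from [8] that computes $z=i\vee y$, where $i$ is the input and $y$ is $z$ delayed by one time unit. We call it a *latch*. Changing the constant input $0$ to $1$ during a single time unit changes $z$ forever, so one fault refutes robustness. We show that, for timed Manhattan distances, every circuit that is not $K$-robust is refuted by one such fault.

We reprove the two main theorems of [8] in the following form.

1. For timed transducers and distances computed by weighted timed automata, there is a sound polynomial-space test for $K$-robustness. If the automaton for the output distance is functional, the test is exact and the problem is PSPACE-complete. We assume that inputs at finite distance have outputs at finite distance, or that this automaton is deterministic (Theorem 1).
2. For ASCs with unary delays and timed Manhattan distances, $K$-robustness is PSPACE-complete (Theorem 2).

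The finiteness and encoding assumptions are not stated in [8], but the proofs there depend on them. Without them, the first problem is undecidable (Proposition 1) and the second is EXPSPACE-hard (Remark 1).

Sections 2–5 give the definitions. Section 6 treats transducers and Section 7 treats circuits. Proofs omitted from those sections appear in full in the appendices.

**Related work.** The proof for transducers in [8] forms a product automaton, which we reuse. It then invokes the theorem of Bouyer, Brihaye, Bruyère and Raskin [3] on optimal reachability with weights of both signs. That theorem carries the difficulty. Its proof uses linear programming, runs with nearly integer delays, and a weighted refinement of the region graph. The corner-point abstraction [4] is a related refinement.

Our proof also rests on the integrality of optimal timings, but it needs no refinement of regions. We check feasibility with the ordinary region automaton and compute the value with ordinary integer clocks. The two share only the sequence of switches, so no relation between their clock values has to be defined or maintained. The rounding map is the digitization of Henzinger, Manna and Pnueli [6]. Integer-time methods were applied to accumulated durations in [9, 12].

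For circuits, [8] reduces the problem to robustness of discrete transducers [7], and from there to emptiness of automata with signed weights. We keep the sampling identity and the latch of [8]. We replace the two reductions by the standard argument of changing one coordinate at a time, after which one increasing counter suffices.

## 2 Preliminaries

### 2.1 Timed automata

**Timed words.** A *timed word* is a finite sequence of events $(a_1,t_1)\dots(a_n,t_n)$ with letters $a_j$ and real times $0\le t_1\le\dots\le t_n$. It is *strict* if the times are distinct. The word $w_1\oplus\dots\oplus w_k$ is obtained by tagging the events of $w_i$ with the *track* number $i$ and merging them by time. Simultaneous events are listed by increasing track, and each track keeps its own order.

**Timed automata.** A *timed automaton* has finitely many clocks, locations and switches. Some locations are initial and some are accepting. A switch has a source, a target, a letter, a set of clocks to reset, and a guard. The guard is a conjunction of comparisons ($<,\le,=,\ge,>$) of clocks with nonnegative rationals.

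A *run* starts in an initial location with all clocks at $0$. It alternately lets time pass and takes a switch whose guard holds, and it ends with its last switch. It is *accepting* if it ends in an accepting location. The automaton is *deterministic* if it has one initial location and distinct switches with the same source and letter have disjoint guards. Numbers are written in binary unless stated otherwise.

We use Savitch's theorem NPSPACE = PSPACE [11] and three classical facts about unweighted timed automata [1, 2, 10].

- **(T1)** Given a timed automaton with integer constants, its *region automaton* is a finite automaton that accepts exactly the switch sequences of accepting runs. Its states have polynomial size and record the current location. Its transitions, initial states and accepting states can be recognized in polynomial space.
- **(T2)** Language inclusion of a timed automaton in a deterministic one is in PSPACE.
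- **(T3)** Over strict timed words, emptiness is PSPACE-hard and universality is undecidable.

### 2.2 Weighted timed automata

A *weighted timed automaton* (WTA) gives each location and switch a rational weight $C(\cdot)$ of either sign. Put $t_0=0$. A run that takes the switch $e_j$ from the location $l_{j-1}$ at time $t_j$, for $j=1,\dots,n$, has the *value*

$$\sum_{j=1}^n\bigl(C(l_{j-1})(t_j-t_{j-1})+C(e_j)\bigr).\tag{1}$$

The value of a word is the least value of an accepting run on it, or $\infty$ if there is none. A WTA is *functional* if any two accepting runs on the same word have equal values.

**Normal form.** We may assume that the only accepting location, called *end*, has weight $0$ and no outgoing switches. To arrange this, add *end*, and give every switch into a formerly accepting location a copy that leads to *end*. Make *end* initial if the empty word was accepted. The values of the accepting runs on each word are unchanged.

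## 3 Models of Timed I/O Systems

### 3.1 Timed transducers

A *timed transducer* $\mathcal T$ is a timed automaton over the disjoint union of an input alphabet $\Sigma$ and an output alphabet $\Gamma$. It has output $w'$ on input $w$ if it accepts $w\oplus w'$. It is *timed-functional* if each input $w$ has at most one output, written $\mathcal T(w)$. The inputs that have an output form $\mathrm{dom}(\mathcal T)$.

Such a transducer is *timed-synchronized* if the numbers of events of $w$ and $\mathcal T(w)$ in a time interval differ by at most a constant, independent of $w$ and the interval. Our upper bounds do not need this property.

### 3.2 Asynchronous sequential circuits

An ASC $\mathcal C$ has an input $i(t)\in\Sigma=\{0,1\}^m$, an output $o(t)\in\Gamma=\{0,1\}^n$, and $k$ delay elements with positive integer delays $d^1,\dots,d^k$. Boolean circuits $\varphi,\psi$ determine its behavior:

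$$z(t)=\varphi(i(t),y(t)),\qquad o(t)=\psi(i(t),y(t)),\qquad y^j(t)=\begin{cases}0&t<d^j,\\ z^j(t-d^j)&t\ge d^j.\end{cases}$$

Thus $\mathcal C$ maps each piecewise constant signal $w:[0,H]\to\Sigma$ to a signal $\mathcal C(w):[0,H]\to\Gamma$.

## 4 Problem Statement

A *similarity function* is a symmetric function from pairs of timed words to $[0,\infty]$.

**Definition 1 ([8]).** Let $K>0$ be rational, and let $d_\Sigma,d_\Gamma$ be similarity functions on inputs and outputs. A timed-functional transducer or ASC $\mathcal T$ is *$K$-robust* if

$$d_\Gamma(\mathcal T(w),\mathcal T(v))\le K\,d_\Sigma(w,v)$$

for all $w,v\in\mathrm{dom}(\mathcal T)$ with $d_\Sigma(w,v)<\infty$.

An instance of the decision problem consists of the system, $K$, and descriptions of the two similarity functions.

## 5 Similarity Functions between Timed Words

**Functions computed by automata.** A WTA *computes* $d$ if it gives $w\oplus v$ the value $d(w,v)$ for all $w,v$. In particular, it accepts $w\oplus v$ exactly when $d(w,v)<\infty$.

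**Manhattan distances.** Let $\mathrm{diff}$ be a metric on the alphabet, possibly taking the value $\infty$. For untimed words of equal length, put

$$D(x,x')=\sum_j\mathrm{diff}(x_j,x'_j).$$

A timed word defines a signal on $[t_1,t_n]$ by holding each letter until the next event. The *timed Manhattan distance* of two signals on the same interval $I$ is

$$d(w,v)=\int_I\mathrm{diff}(w(t),v(t))\,dt.$$

For ASCs, $\mathrm{diff}$ is given by a table or a Boolean circuit, and its finite values are binary integers. A common denominator can be absorbed into $K$.

When $\mathrm{diff}$ takes only the values $0$ and $1$, this distance is computed by the following deterministic WTA. It remembers the latest letter of each track, initially a blank. A location has weight $1$ if these letters differ, all other weights are $0$, and every location accepts. This automaton also extends the distance, with finite values, to words on different intervals.

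## 6 Robustness Analysis of Timed Transducers

The finiteness assumption is

$$d_\Sigma(w,v)<\infty\ \Longrightarrow\ d_\Gamma(\mathcal T(w),\mathcal T(v))<\infty\qquad\text{for all }w,v\in\mathrm{dom}(\mathcal T).\tag{Fin}$$

It holds whenever $d_\Gamma$ is finite-valued, and it is necessary for robustness.

**Theorem 1.** *Consider instances in which $\mathcal T$ is timed-functional and $d_\Sigma,d_\Gamma$ are computed by possibly nondeterministic WTA $\mathcal A_\Sigma,\mathcal A_\Gamma$. Assume that (Fin) holds or that $\mathcal A_\Gamma$ is deterministic.*

*(i) The following condition implies $K$-robustness and is decidable in polynomial space.*

> *(R) For all $w,v\in\mathrm{dom}(\mathcal T)$ with $d_\Sigma(w,v)<\infty$, the automaton $\mathcal A_\Gamma$ accepts $\mathcal T(w)\oplus\mathcal T(v)$, and all its accepting runs on this word have value at most $K\,d_\Sigma(w,v)$.*

*(ii) For functional $\mathcal A_\Gamma$, condition (R) is equivalent to $K$-robustness, and deciding $K$-robustness is PSPACE-complete. Hardness holds for every fixed $K$, already for timed-synchronized transducers and timed Manhattan distances.*

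**Separating feasibility from value.** A product construction turns (R) into the absence of runs of negative value. Along a fixed sequence of switches, the guards bound differences of timestamps, and the value (1) is affine in the timestamps. The main step is therefore the following lemma.

**Lemma 1.** *Let $S$ be a finite system of constraints $t_j-t_i\le c$ or $t_j-t_i<c$ on $t_0=0,t_1,\dots,t_n$, with integer constants $c$. Let $\overline S$ be obtained by replacing each $<$ by $\le$, and let $f$ be affine. Then $S$ has a real solution with $f<0$ if and only if both of the following hold:*

*(a) $S$ has a real solution;*

*(b) $\overline S$ has an integer solution with $f<0$.*

One direction averages over the roundings of a solution. The other takes the small step of Example 1. The solutions in (a) and (b) need not be close to each other. Hence two independent finite automata can check (a) and (b) while reading the same switches, which gives the next lemma.

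**Lemma 2.** *Whether a WTA has an accepting run of negative value is decidable in polynomial space.*

**Infinite output distances.** A search for negative runs cannot see a pair of outputs that $\mathcal A_\Gamma$ rejects. The proof in [8] does not treat such pairs, and in general no algorithm can.

**Proposition 1.** *If neither (Fin) nor determinism of $\mathcal A_\Gamma$ is assumed, $K$-robustness is undecidable, even for timed-synchronized transducers and functional WTA.*

## 7 Robustness Analysis of Asynchronous Sequential Circuits

In this section, $d_\Sigma$ and $d_\Gamma$ are timed Manhattan distances.

**Sampling.** Replace each delay $d$ by a chain of $d$ unit delays. For unary delays this takes polynomial time. Let $\mathcal M$ be the Mealy machine that starts in the state $y=0$ and, on reading $a$, outputs $\psi(a,y)$ and moves to $\varphi(a,y)$.

For a signal $w$ on $[0,H]$ and $\theta\in[0,1)$, let $w_\theta=w(\theta)\,w(\theta+1)\cdots$ be the word of its samples in $[0,H]$. As in [8], the circuit equations and splitting the integral at the integers give

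$$\mathcal C(w)_\theta=\mathcal M(w_\theta),\qquad d(w,v)=\int_0^1D(w_\theta,v_\theta)\,d\theta.\tag{2}$$

**Single faults.** By (2) and the triangle inequality, it suffices to perturb one letter.

**Lemma 3.** *The ASC $\mathcal C$ is $K$-robust w.r.t. timed Manhattan distances if and only if, for all $p,s\in\Sigma^*$ and $a,b\in\Sigma$,*

$$D_\Gamma(\mathcal M(pas),\mathcal M(pbs))\le K\,\mathrm{diff}_\Sigma(a,b).\tag{3}$$

**Theorem 2.** *For ASCs with unary delays and timed Manhattan distances, $K$-robustness is PSPACE-complete. Hardness holds for every fixed $K$.*

*Proof.* We guess a violation of (3). Guess $p$ letter by letter, keeping only the state of $\mathcal M$. Guess $a,b$ with $\mathrm{diff}_\Sigma(a,b)<\infty$. From the current state, run two copies of $\mathcal M$, first on $a$ and $b$ respectively and then on common guessed letters. Add up $\mathrm{diff}_\Gamma$ of their outputs, and stop when the sum exceeds $K\,\mathrm{diff}_\Sigma(a,b)$. Until then the sum is a nonnegative integer of polynomial length. Savitch's theorem gives membership in PSPACE.

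For hardness, we reduce from acceptance by a deterministic linear bounded automaton, which is PSPACE-complete [5]. Make each halting configuration its own successor. The ASC stores a configuration in unit delays and computes one step per time unit, regardless of its input. It stores the bitwise XOR with the initial configuration, so that the initial contents are $0$. Let the bit $\mathit{acc}$ say that the current configuration is accepting. Feed a one-bit input into the latch $z=i\vee y$, and output $\mathit{acc}\wedge z$. Use the $0/1$ metric on both alphabets.

If the automaton does not accept, the output is always $0$ and the ASC is $K$-robust. If it accepts, compare the zero input on $[0,H]$ with the input that is $1$ exactly on $[0,1)$. Their distance is $1$, and their outputs differ from the time of acceptance onwards. For large $H$, this violates $K$-robustness. Since PSPACE is closed under complement, hardness follows. ∎

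*Remark 1.* With binary delays, the same reduction gives EXPSPACE-hardness. Write the successive configurations of a deterministic exponential-space machine as one string. Use blocks of a common length $L$, each starting with a separator, and attach the state to the scanned cell. After the first $L+1$ symbols, each symbol is a fixed function of those $L-1$, $L$ and $L+1$ places earlier. An ASC of polynomial size can therefore generate one symbol per time unit, using these three delays and a saturating binary counter for the initial symbols. A second latch sets $\mathit{acc}$ once an accepting state appears. Since PSPACE $\ne$ EXPSPACE, Theorem 2 fails for binary delays.

## A Proofs from Section 6

**Proof of Lemma 1.** Let $t$ solve $S$ with $f(t)<0$. Then (a) holds. For $\theta\in[0,1)$, put $t^\theta_j=\lfloor t_j+\theta\rfloor$, so that $t^\theta_0=0$. For an integer $c$, the inequality $t_j\le t_i+c$ implies $t^\theta_j\le t^\theta_i+c$. Hence $t^\theta$ solves $\overline S$. Since $\int_0^1\lfloor x+\theta\rfloor\,d\theta=x$ and $f$ is affine,

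$$\int_0^1f(t^\theta)\,d\theta=f(t)<0.$$

So some $t^\theta$ witnesses (b).

Conversely, let $t$ witness (a) and let $s$ witness (b). For $0<\varepsilon\le1$, the point $(1-\varepsilon)s+\varepsilon t$ solves $S$: both points satisfy $\overline S$, and $t$ satisfies the strict constraints strictly. Since $f(s)<0$, the function $f$ is negative at this point for small $\varepsilon$. ∎

**Proof of Lemma 2.** Put the WTA in normal form. Multiply the guard constants by a common denominator $q$ and divide the location weights by $q$. Then multiply all weights by a common denominator. All numbers are now integers of polynomial length, and the signs of the values are preserved. Let $M$ bound the guard constants.

Fix a path $\sigma=e_1\dots e_n$ from an initial location to *end*. A clock tested by $e_j$ has the value $t_j-t_i$, where $e_i$ is the last earlier switch that resets it, or $i=0$ if there is none. So the guards and the inequalities $t_{j-1}\le t_j$ form a system $S_\sigma$ as in Lemma 1. Its solutions are the runs along $\sigma$, and their value (1) is an affine function $f_\sigma$.

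Define a weighted graph on the pairs $(r,\nu)$, where $r$ is a state of the region automaton and $\nu$ gives each clock a value in $\{0,\dots,M+1\}$. There are two kinds of edges.

- A *tick* keeps $r$ and adds $1$ to each entry of $\nu$, capped at $M+1$. It has the weight of the location of $r$.
- A *switch* $e$ moves $r$ along an $e$-transition and applies the resets of $e$ to $\nu$. It requires $\nu$ to satisfy the guard of $e$ with strict inequalities relaxed. It has the weight $C(e)$.

Call a walk *complete* if it starts with $r$ initial and $\nu=0$, and ends with $r$ accepting. By (T1), the first component can accept $\sigma$ exactly when $S_\sigma$ is solvable. Let $t_j$ count the ticks before $e_j$. The cap affects no guard, so the second component permits exactly the integer solutions $t$ of $\overline{S_\sigma}$. The walk has weight $f_\sigma(t)$, because ticks at *end* cost nothing. By Lemma 1, a negative accepting run exists if and only if a negative complete walk exists.

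Let $N$ be an exponential bound on the number of vertices. A negative complete walk exists if and only if

- there is one with at most $N$ edges, or
- some negative cycle with at most $N$ edges meets a complete walk.

Indeed, such a cycle can be repeated until the total is negative. If there is no such cycle, a shortest negative complete walk repeats no vertex, since deleting a simple cycle would not increase its weight.

Both alternatives can be checked by guessing walks of at most $N$ edges, one edge at a time. This stores a constant number of vertices and binary counters for length and weight. Savitch's theorem completes the proof. ∎

**Proof of Theorem 1.** *(i)* Condition (R) implies $K$-robustness, because $d_\Gamma$ is the least value of an accepting run.

To decide (R), put the automata in normal form and build a product $\mathcal P$ over four tracks. It has four components with disjoint clocks:

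$$\mathcal T\text{ on tracks }(1,3),\qquad\mathcal T\text{ on }(2,4),\qquad\mathcal A_\Sigma\text{ on }(1,2),\qquad\mathcal A_\Gamma\text{ on }(3,4).$$

On each event, the components that read its track take a switch, and the others stay where they are at no switch cost. The product accepts when all components do. It also remembers the last track and uses one more clock to require a positive delay whenever the track number decreases. Thus it reads only words of the form $w\oplus v\oplus w'\oplus v'$. Its weights are $K$ times those of $\mathcal A_\Sigma$ minus those of $\mathcal A_\Gamma$. Its size is polynomial.

An accepting run of $\mathcal P$ consists of four accepting runs. Two certify $w'=\mathcal T(w)$ and $v'=\mathcal T(v)$. The others are a run $\rho_\Sigma$ on $w\oplus v$ and a run $\rho_\Gamma$ on $w'\oplus v'$. Conversely, any four such runs combine into one of $\mathcal P$. A component that has finished waits at *end* for free, so the value is

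$$K\,\mathrm{val}(\rho_\Sigma)-\mathrm{val}(\rho_\Gamma).$$

Minimizing over $\rho_\Sigma$ shows that (R) holds if and only if (Fin) holds and $\mathcal P$ has no negative accepting run. Lemma 2 decides the latter.

If (Fin) is not assumed, then $\mathcal A_\Gamma$ is deterministic, and we decide (Fin) as follows. Add unguarded self-loops without resets to the original $\mathcal A_\Gamma$ for the letters of tracks 1 and 2. The result is still deterministic. Condition (Fin) says that it accepts every word accepted by the product built without $\mathcal A_\Gamma$. By (T2), this is decidable in polynomial space.

*(ii)* If $\mathcal A_\Gamma$ is functional, every accepting run on $\mathcal T(w)\oplus\mathcal T(v)$ has the value $d_\Gamma(\mathcal T(w),\mathcal T(v))$. So (R) is exactly $K$-robustness.

For hardness, take a timed automaton $\mathcal B$ and a fresh letter $\#$. Let the domain of $\mathcal T$ consist of the strict words

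$$u\,(\#,s_1)(\#,s_2)(\#,s_3)\qquad\text{with }u\text{ accepted by }\mathcal B.$$

The transducer answers each input event at the same instant, with $1$ for the last two events and $0$ for all others. One extra clock enforces strictness and the immediate answers. So $\mathcal T$ is timed-synchronized and can be built in polynomial time. Use the $0/1$ timed Manhattan distances of Section 5.

If $\mathcal B$ accepts no strict word, the domain is empty and $\mathcal T$ is $K$-robust. Otherwise, take two inputs that differ only in $s_2$. They define the same signal, while their outputs are at positive distance. So $\mathcal T$ is not $K$-robust, and hardness follows from (T3). ∎

**Proof of Proposition 1.** We adapt a reduction used in [7] for discrete weighted automata. Take a timed automaton $\mathcal B$ over $\Gamma$. Let $\Sigma$ be a copy of $\Gamma$, and let $\mathcal T$ copy each strict word, event by event, and reject all other inputs. Let $d_\Sigma=0$.

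Let $\mathcal A_\Gamma$ run one copy of $\mathcal B$ on each track, with all weights $0$. It is functional. It computes the similarity function that is $0$ if $\mathcal B$ accepts both words and $\infty$ otherwise. Hence $\mathcal T$ is $K$-robust if and only if $\mathcal B$ accepts every strict word. By (T3), this is undecidable. ∎

## B Proofs from Section 7

**Proof of Lemma 3.** Suppose that $\mathcal C$ is $K$-robust. Turn $pas$ and $pbs$ into signals by holding each letter for one time unit. By (2), the robustness inequality for these signals is (3).

Conversely, assume (3), and let $x,x'\in\Sigma^*$ have equal length. Let $x^{(j)}$ take its first $j$ letters from $x'$ and the rest from $x$. Consecutive words differ at most in one position, so

$$D_\Gamma(\mathcal M(x),\mathcal M(x'))\le\sum_jD_\Gamma\bigl(\mathcal M(x^{(j-1)}),\mathcal M(x^{(j)})\bigr)\le K\,D_\Sigma(x,x').$$

For signals $w,v$ on $[0,H]$, apply this to $x=w_\theta$ and $x'=v_\theta$, and integrate over $\theta\in[0,1)$. By (2), we obtain $d_\Gamma(\mathcal C(w),\mathcal C(v))\le K\,d_\Sigma(w,v)$. ∎
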